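# Two-Variable Logic with Abstraction and Refinement into Unbounded Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the description logics with abstraction and refinement of Lutz and Schulze, an object decomposes into a tuple of parts whose length is fixed by the ontology. We study a first-order logic in which ensembles of parts may have any size, as long as they do not overlap. A variable for a part determines the variables for its wholes, and we require that no subformula involve three mutually independent variables. We prove that this logic has the finite model property and that satisfiability is $k$-NExpTime-complete for level hierarchies of depth $k$. Decidability persists when the ensembles are drawn from any classes of structures over which two-variable logic is decidable. Separately, it persists when axioms of bounded reach are applied throughout a part-whole tree of unbounded depth. The bound of two is exact: every set of variables with three independent members, closed under taking wholes, yields an undecidable logic.

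## 1 Introduction

An ontology that describes its subject at several granularities must say how they fit together. Lutz and Schulze (2023) gave description logics (DLs) the means to do so. In their logic $\mathcal{ALCHI}^{\mathsf{abs}}$, an object on a coarse level refines into an *ensemble* on a finer level, described by a conjunctive query (CQ). The ensemble is a tuple whose length is fixed by the query. This suits an arm with its three parts. It does not suit the rest of their motivating example, which descends to phalanges, osteocytes and mitochondria, because a bone is not a fixed tuple of cells. Wholes with an indefinite number of parts are pervasive in biomedical modelling (Rector, Rogers, and Bittner 2006).

Once ensembles are unbounded, refinement has to quantify over them. For instance,
$$
\forall d\,\forall e\,\big(\mathsf{innervates}(d,e)\leftrightarrow \forall y{\in}e\;\exists x{\in}d\;\mathsf{synapse}(x,y)\big)
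$$
says that a nerve innervates a muscle when every cell of the muscle receives a synapse from some cell of the nerve. From left to right this is a role refinement, and from right to left a role abstraction. The sentence has four variables, is not guarded, and assumes that each part has a unique whole. But $x$ determines $d$ and $y$ determines $e$, so no three of its variables are independent.

We show that this last property suffices for decidability. The logic $\mathrm{FO}^2_{\mathsf{abs}}$ admits every first-order sentence, with equality, in which no subformula involves three pairwise independent variables. Levels may form any finite directed acyclic graph, so that a pair of objects can also have an ensemble of its own. On one level, the logic is two-variable logic $\mathrm{FO}^2$.

Our main result is that every level can be eliminated at the cost of one exponential. This gives the finite model property and a $k$-NExpTime upper bound for depth $k$, which we match with a lower bound. The method also gives a transfer theorem: on each level, the ensembles may be required to come from *any* class of structures over which $\mathrm{FO}^2$ is decidable. Ensembles can thus be sequences of variable length that obey a regular expression, or models of an $\mathcal{ALCHOIQ}$ ontology. We further obtain decidability for recursive refinement in a part-whole tree, where each axiom looks a bounded distance below a node. The tree itself may be constrained in monadic second-order logic (MSO).

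We then locate the limits. For any finite set of variables that is closed under taking wholes, satisfiability is decidable exactly when no three of the variables are independent. Four other extensions are undecidable as well. One of them is abstraction by cyclic CQs. Hence $\mathrm{FO}^2_{\mathsf{abs}}$ captures the refinement fragment of $\mathcal{ALCHI}^{\mathsf{abs}}$, but cannot be combined with all of that logic. Figure 1 collects the results. The longer proofs are given in the appendix.

| Setting | Satisfiability | Theorem |
|---|---|---|
| depth $k$ | $k$-NExpTime-complete | 1, 4 |
| $\mathrm{FO}^2$-decidable shapes of ensembles | decidable | 2 |
| recursion with bounded reach, plus MSO | decidable | 3 |
| three independent variables | undecidable | 5 |
| cyclic CQs, overlap, a one-to-one role, or recursion with unbounded reach | undecidable | 6 |

*Figure 1: Reasoning with unbounded ensembles.*

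**Related Work.** Lutz and Schulze (2024) continued their study with variants of $\mathcal{EL}$. Description graphs (Motik et al. 2009) also describe structured objects by fixed finite patterns. Our syntax is that of first-order logic with dependent sorts (Makkai 1995).

Depth one of our result is the theorem of Mortimer (1975) and of Grädel, Kolaitis, and Vardi (1997). The closest work on hierarchies is by Fiuk, Kieroński, and Michielini (2025), who show that $\mathrm{FO}^2$ with nested equivalence relations is NExpTime-complete. Fiuk (2026) treats the guarded fragment over such relations. In $\mathrm{FO}^2$ with equivalences, one cannot quantify over the members of a given class while remembering an element of another, as the sentence above does. Our replacement of an ensemble builds on the small substructure technique of Kieroński and Otto (2012). The new difficulty is that a part must be related consistently to an outside object and to all abstractions of that object.

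Products of modal logics also move two points through hierarchies (Gabbay et al. 2003; Shehtman 2012). They have non-elementary complexity (Göller, Jung, and Lohrey 2015), and over general frames they can become undecidable when equality is added (Hampson, Kikot, and Kurucz 2016). The adjacent fragment is a different non-elementary extension of $\mathrm{FO}^2$ (Bednarczyk, Kojelis, and Pratt-Hartmann 2023).

## 2 Preliminaries

**Structures.** All structures are finite or countable. Relation symbols may have any arity, including zero. Unary symbols are *concept names* and binary ones are *role names*. $\mathrm{FO}^2$ is first-order logic with equality, two variables, and concept and role names. A *tree* is rooted, and each node has finite distance from the root. Satisfiability of MSO sentences over trees labelled with concept names is decidable (Rabin 1969).

**Hard Problems.** Put $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. A *tiling system* is a finite set of tiles with horizontal and vertical matching relations. It is undecidable whether a given system tiles $\mathbb N^2$. Given also a corner tile and $n$ in unary, it is $k$-NExpTime-hard to decide whether it tiles the square of side $\exp_k(n)$ (see Börger, Grädel, and Gurevich 1997). The latter problem is Tower-hard if $k$ is part of the input (see Schmitz 2016).

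Halting of two-counter machines started with empty counters is undecidable (Minsky 1967). So is satisfiability of equality-free sentences in the variables $x_1,x_2,x_3$ whose atoms all have the form $P(x_1,x_2,x_3)$. This is the undecidability of the modal logic $\mathbf{S5}^3$ (Maddux 1980; see Gabbay et al. 2003).

## 3 A Logic with Unbounded Ensembles

A *hierarchy* $\mathbf H$ is a finite acyclic directed multigraph. Its nodes are *levels*. Its edges $f\colon L\to L'$ are *abstraction maps* and lead from finer to coarser levels. The *depth* of a level is the largest number of levels on a path that starts there. The depth of $\mathbf H$ is the largest depth of a level.

A *skeleton* consists of pairwise disjoint, possibly empty sets $\Delta_L$ and a total function $\Delta_L\to\Delta_{L'}$ for each map $f\colon L\to L'$. If $f_1,\dots,f_\ell$ are the maps leaving $L$, then each tuple $\bar b$ of objects from their target levels has the *ensemble*
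$$
L[\bar b]=\{a\in\Delta_L\mid f_i(a)=b_i\text{ for all }i\}.
$$
For $\ell=0$, the whole level is one ensemble. An *interpretation* is a skeleton together with arbitrary relations on $\Delta=\bigcup_L\Delta_L$.

We write ${\uparrow}S$ for the closure of $S\subseteq\Delta$ under the abstraction maps, and call $S$ *closed* if $S={\uparrow}S$. An object $a$ *depends on* the members of ${\uparrow}a$. Two objects are *independent* if neither depends on the other. The *width* of a set is the largest number of pairwise independent objects in it.

The variables form a fixed skeleton in which every ensemble is infinite. Thus all of these notions apply to variables. An *assignment* is a map from a closed set of variables to objects that preserves levels and commutes with the abstraction maps.

Formulas are built from $\top$, $R(\bar x)$ and $x=y$ using $\neg$, $\wedge$ and $\exists$. The *context* $\mathsf{cx}$ of an atom is the closure of its variables. Boolean connectives take unions of contexts, and
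$$
\mathsf{cx}(\exists x\,\varphi)=(\mathsf{cx}(\varphi)\cup{\uparrow}x)\setminus\{x\}.
$$
We may form $\exists x\,\varphi$ only if no other variable in $\mathsf{cx}(\varphi)$ depends on $x$. Contexts are therefore closed. If the variable $x$ lies in $L[\bar y]$, then under an assignment $\alpha$ the quantifier $\exists x$ ranges over $L[\alpha(\bar y)]$. We write it as $\exists x{\in}L[\bar y]$, or as $\exists x{\in}y$ when the level is clear. A *sentence* has empty context.

A sentence belongs to $\mathrm{FO}^2_{\mathsf{abs}}$ if the following sets have width at most two:

- $\mathsf{cx}(\varphi)$, for every subformula $\varphi$;
- $\mathsf{cx}(\varphi)\cup{\uparrow}x$, for every subformula $\exists x\,\varphi$.

An *ontology* is a finite set of such sentences. It is *satisfiable* if it has a model.

**Example 1.** Take maps $\mathit{Organelle}\to\mathit{Cell}\to\mathit{Organ}$. Then we can state
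$$
\forall d\,\big(\mathsf{Bone}(d)\to\forall x{\in}d\,(\mathsf{Osteocyte}(x)\to\exists u{\in}x\;\mathsf{Mitochondrion}(u))\big).
$$
A level $\mathit{Fibre}$ with two maps to $\mathit{Organ}$ lets a connection have its own parts:
$$
\forall d\,\forall e\,\big(\mathsf{attached}(d,e)\to\forall u{\in}\mathit{Fibre}[d,e]\;\exists x{\in}\mathit{Cell}[e]\;\mathsf{anchored}(u,x)\big).
$$
The context $\{d,e,u,x\}$ is covered by the chains $\{u,d\}$ and $\{x,e\}$, so it has width two. We cannot compare the members of $\mathit{Fibre}[d,e]$ with those of $\mathit{Fibre}[d,e']$, since $d,e,e'$ are independent.

**Example 2.** The fragment $\mathcal{ALCHI}^{\mathsf{abs}}[\mathrm{cr},\mathrm{rr}]$, with concept and role refinement, translates into $\mathrm{FO}^2_{\mathsf{abs}}$ as follows. Its tree of levels becomes the hierarchy. Dummy objects, marked by a concept name, serve as wholes for objects that belong to no ensemble. Inclusions are translated as usual and relativised to the other objects, with two chains of variables in place of two variables. A concept name on the whole records the length of its tuple. A concept name $P_i$, true of at most one member of an ensemble, marks position $i$. A refinement query is then checked atom by atom. For instance, $r(x_i,y_j)$ becomes
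$$
\exists x{\in}d\;\exists y{\in}e\,(P_i(x)\wedge P_j(y)\wedge r(x,y)).
$$

Ensembles often have an internal structure that two variables cannot describe. A *shape* is an isomorphism-closed class $\mathcal K$ of non-empty structures over a finite set $\sigma$ of concept and role names. It is *$\mathrm{FO}^2$-decidable* if one can decide whether a given $\mathrm{FO}^2$ sentence, which may use further names, has a model whose $\sigma$-reduct is in $\mathcal K$. Given a shape $\mathcal K_L$ over $\sigma_L$ for each level, an interpretation *respects* the shapes if every non-empty ensemble on level $L$ induces a member of $\mathcal K_L$.

**Example 3.** The following shapes are $\mathrm{FO}^2$-decidable:

- the models, or the finite models, of a two-variable sentence with counting, and hence of an $\mathcal{ALCHOIQ}$ ontology (Pratt-Hartmann 2005);
- structures with two equivalence relations (Kieroński and Otto 2012);
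- finite linear orders with their successor relation (Charatonik and Witkowski 2016).

With the last shape, ensembles are tuples of variable length. Concept names can record the run of a finite automaton. An action can therefore be required to refine into a sequence that matches $\mathsf{Locate}\cdot\mathsf{Move}^*\cdot\mathsf{Grasp}$.

## 4 Upper Bounds

We first show how to remove the finest levels of a hierarchy. We then apply the construction to shapes and to recursion.

### 4.1 Depth $k$ in $k$-NExpTime

**Theorem 1.** *For each $k\ge1$, satisfiability in $\mathrm{FO}^2_{\mathsf{abs}}$ over hierarchies of depth $k$ is in $k$-NExpTime. Every satisfiable ontology of this kind has a model of at most $k$-fold exponential size.*

Let $\mathcal O$ be an ontology over a hierarchy $\mathbf H$ of depth $k$. Levels of depth $k$ are called *finest*, and so are their objects, variables and ensembles. No map leads into a finest level, so nothing else depends on a finest object. We use two observations throughout.

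- **(W1)** Assignments do not increase width, because preimages of independent objects are independent.
- **(W2)** A closed set of width at most two has at most two elements of each depth, and thus at most $2k$ elements. It is the closure of at most two elements, namely those on which no other element depends.

**Normal form.** A *clause* is a sentence of the form
$$
\forall X\,\theta\quad(\textit{universal})\qquad\text{or}\qquad\forall X\,(\theta\to\exists z\,\eta)\quad(\textit{existential}).
$$
Here $\theta$ and $\eta$ are quantifier-free, $z\notin X$, and $X$ and $X\cup\{z\}$ are closed sets of width at most two. The block $\forall X$ binds its variables in order of increasing depth.

We may assume that $\mathcal O$ consists of clauses, by Scott's usual renaming. Take an innermost subformula $\exists z\,\eta$ with context $X={\uparrow}\bar x$, where $|\bar x|\le2$. Replace it by a fresh atom $P(\bar x)$, and add the clauses $\forall X(P(\bar x)\to\exists z\,\eta)$ and $\forall X\forall z\,(\eta\to P(\bar x))$. An assignment of $X$ is determined by its values on $\bar x$. Hence the old models are exactly the reducts of the new ones. Iterating takes polynomial time. We note:

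- **(W3)** In an existential clause, $X$ contains at most one finest variable. Two of them would form an independent triple with $z$.

An *instance* is a clause together with an assignment $\alpha$ of $X$. Its *range* is $\alpha(X)$. The *target* of an existential instance is the ensemble over which $z$ ranges.

**Types.** An *$\mathcal O$-fact on* a closed set $Y$ is an expression $R(\alpha(\bar x))$, where $R(\bar x)$ is an atom of $\mathcal O$ and $\alpha$ is an assignment into $Y$. Let $n$ be the combined size of $\mathcal O$ and $\mathbf H$, and put
$$
m=4k^2n,\qquad t=2^m,\qquad N_i=((m+1)t)^i,\qquad N=N_{2k}.
$$
By (W2), a closed set of width at most two carries at most $m$ $\mathcal O$-facts. It contains the ranges of at most $m$ instances.

The *boundary* of a finest ensemble $E=L[\bar b]$ is $B={\uparrow}\bar b$. If $B$ has width above two, then no instance meets $E$ or has target $E$. We always make such ensembles empty and disregard them.

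Let $Y\supseteq B$ be closed and let $u\in E\setminus Y$. The *type* $\mathsf{tp}(u/Y)$ is the set of true $\mathcal O$-facts on $Y\cup\{u\}$, with $u$ replaced by a placeholder. If $Y\cup\{u\}$ has width at most two, then there are at most $t$ types over $Y$.

**Patches.** An instance is *local* to $E$ if its range is contained in $B\cup E$ and, in the existential case, its target is $E$. A *patch* is an interpretation with domain $B\cup E$ in which all local instances hold. The restriction of a model to $B\cup E$ is a patch.

Two patches are *similar* if they agree on $L$, on $\bar b$ and on the interpretation of $B$, and each type over $B$ is realised equally often in both or at least $N$ times in both.

**Lemma 1 (Resizing).** *Suppose that a type $\tau$ over the boundary is realised at least $N$ times in a patch, and let $\kappa\ge N$ be finite or countably infinite. Then there is a similar patch that realises $\tau$ exactly $\kappa$ times and every other type as often as before.*

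**Lemma 2 (Replacement).** *Let $\mathcal I$ be a model of $\mathcal O$. For every finest ensemble, choose a patch similar to the one in $\mathcal I$. Then $\mathcal O$ has a model that agrees with $\mathcal I$ on the objects that are not finest and has the chosen patches.*

Lemma 2 is the central step. A new part $u$ has to be related to every outside set that a clause can inspect together with $u$. All objects of such a set that lie beyond the boundary are independent of $u$, so they form a chain. These sets are therefore arranged in a tree, and we can assign types along this tree without conflicts. Each step down the tree uses up a factor $(m+1)t$ of the available parts.

**Removing the finest levels.** Let $\mathbf H^\flat$ be $\mathbf H$ without its finest levels, and let $M\ge1$. We encode finest ensembles of size at most $M$ by relations on their boundaries.

An atom $U_{L,i}(\bar b)$, for $1\le i\le M$, says that $L[\bar b]$ has a member $(L,\bar b,i)$. A *pattern* $s$ for a symbol $R$ marks some of its argument positions with pairs $(L,i)$. The symbol $R^s$ takes a tuple $\bar b$ in each marked position and represents $R$ with $(L,\bar b,i)$ in that position. If nothing is marked, then $R^s=R$. In this way every $\mathbf H^\flat$-interpretation $\mathcal J$ decodes to an $\mathbf H$-interpretation $\mathsf{dec}(\mathcal J)$. Every interpretation whose finest ensembles have size at most $M$ arises in this way, up to isomorphism.

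Given indices $\iota(x)\le M$ for the finest variables in the context of a formula $\varphi$, define $\varphi^\iota$ as follows.

- In a relational atom, replace each finest variable $x\in L[\bar y]$ by $\bar y$, and mark its position with $(L,\iota(x))$.
- An equality between finest variables $x\in L[\bar y]$ and $x'\in L[\bar y']$ with the same index becomes $\bar y=\bar y'$. Every other equality that involves a finest variable becomes false.
- For finest $x\in L[\bar y]$, the formula $\exists x\,\psi$ becomes $\bigvee_{i\le M}\big(U_{L,i}(\bar y)\wedge\psi^{\iota[x\mapsto i]}\big)$.
- The translation commutes with all other constructs.

Let $\mathcal O^\flat_M$ be the translation of $\mathcal O$. Induction on formulas shows that
$$
\mathcal J\models\mathcal O^\flat_M\quad\text{iff}\quad\mathsf{dec}(\mathcal J)\models\mathcal O. \tag{1}
$$
Contexts only shrink, so $\mathcal O^\flat_M$ is an $\mathrm{FO}^2_{\mathsf{abs}}$ ontology. Each clause has at most two finest variables, so $\mathcal O^\flat_M$ can be computed in time polynomial in $n$ and $M$.

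*Proof of Theorem 1.* Put $M=tN$, which is exponential in a polynomial of $n$. By Lemma 1, every patch is similar to one whose ensemble has at most $M$ members. By Lemma 2 and (1), $\mathcal O$ is satisfiable iff $\mathcal O^\flat_M$ is.

After $k$ such steps no level is left. What remains is a propositional formula of $k$-fold exponential size, and we guess a satisfying valuation. Decoding it $k$ times yields a model of $\mathcal O$. One decoding step adds at most $n(D+1)^nM'$ objects to $D$ existing ones, where $M'$ is the bound used in that step. The model therefore has $k$-fold exponential size. ∎

### 4.2 Ensembles with Shapes

**Theorem 2.** *Fix a hierarchy and an $\mathrm{FO}^2$-decidable shape for each of its levels. Then it is decidable whether an $\mathrm{FO}^2_{\mathsf{abs}}$ ontology has a model that respects the shapes.*

The hypothesis is necessary already for a single level. If the shapes contain only finite structures, then the theorem concerns finite satisfiability.

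Call a patch with a non-empty ensemble on level $L$ *admissible* if it is similar to a patch whose ensemble induces a member of $\mathcal K_L$. This depends only on its skeleton and its true $\mathcal O$-facts.

**Lemma 3.** *If $\mathcal K_L$ is $\mathrm{FO}^2$-decidable, then admissibility of finite patches on level $L$ is decidable.*

*Proof.* We describe the desired patch by an $\mathrm{FO}^2$ sentence whose domain is its ensemble. Consider the expressions $R(\bar a)$, where $R$ is from $\mathcal O$ or $\sigma_L$ and $\bar a$ is a tuple over the boundary $B$ and two placeholders.

- If no placeholder occurs, the truth value is given.
- If one occurs, we represent the expression by a fresh concept name, which does not depend on the choice of placeholder.
- If both occur, we represent it by a fresh role name, evaluated on pairs of distinct objects. Swapping the placeholders corresponds to swapping the arguments.

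For $A,r\in\sigma_L$, equivalences tie $A(x)$, $r(x,x)$, and $r(x,y)$ with $x\neq y$ to their representatives.

A local instance maps the variables that are not finest into $B$, for which there are finitely many possibilities. At most two variables remain, counting $z$. After a case distinction on whether these are equal, the local instances are expressed by finitely many $\mathrm{FO}^2$ sentences. Similarity requires certain types to be realised exactly $c<N$ times and the others at least $N$ times. This is expressed with fresh concept names that denote disjoint singletons. The patch is admissible iff the resulting sentence has a model with reduct in $\mathcal K_L$. ∎

*Proof of Theorem 2.* We use induction on the depth. At depth zero the problem is propositional. Otherwise, let $M=tN$. Up to isomorphism, and disregarding facts that are not $\mathcal O$-facts, there are finitely many patches whose members carry distinct indices from $\{1,\dots,M\}$. By Lemma 3 we can list the non-empty ones that are not admissible.

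For each of them, choose a closed set $X$ of variables isomorphic to its boundary, and add $\forall X\,\neg\delta$ to $\mathcal O^\flat_M$. Here the quantifier-free formula $\delta$ says that the variables in $X$ are distinct and that the encoded patch has exactly the given indices and $\mathcal O$-facts. The result $\mathcal O'$ is an $\mathrm{FO}^2_{\mathsf{abs}}$ ontology over $\mathbf H^\flat$.

Suppose that $\mathcal O$ has a model that respects the shapes. Shrink its finest ensembles by Lemmas 1 and 2. The new non-empty patches are admissible, so the encoding satisfies $\mathcal O'$. Conversely, take a model of $\mathcal O'$ that respects the shapes and decode it. All its non-empty patches are admissible. By Lemma 2, we can replace them with patches of the required shapes. Neither direction changes a coarser ensemble, so the induction hypothesis applies. ∎

### 4.3 Recursive Refinement

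Actions consist of actions, and branches of branches, with no fixed bound on the depth. To capture this, let $\mathbf H_h$ be the hierarchy $L_h\to\dots\to L_0$. A *tree interpretation* is a tree with an arbitrary interpretation of concept and role names on its nodes. The *window* at a node $w$ is the $\mathbf H_h$-interpretation induced by $w$ and its descendants at distance at most $h$.

A *recursive ontology* is a pair $(\mathcal O,\xi)$. Here $\mathcal O$ is an ontology over some $\mathbf H_h$ that uses only concept and role names, and $\xi$ is an MSO sentence over the child relation and concept names. A *model* is a tree interpretation that satisfies $\xi$ and in which every window satisfies $\mathcal O$. The sentence $\xi$ can propagate properties along the transitive part-of relation, or demand that every chain of refinements terminates. We do not impose shapes here.

**Theorem 3.** *Satisfiability of recursive ontologies is decidable.*

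A *labelling* gives each node exactly one concept name from a finite set $\Lambda$. The first step is to eliminate all other symbols from a single window.

**Lemma 4.** *Given $\Lambda$ and an ontology $\mathcal O$ over $\mathbf H_h$, one can compute a first-order sentence over the child relation and $\Lambda$ that holds in a labelled tree of height at most $h$ iff the tree can be expanded to a model of $\mathcal O$.*

Windows overlap, so their expansions could disagree on roles. The second step removes this interaction.

**Lemma 5.** *Given $(\mathcal O,\xi)$, one can compute a set $\Lambda$, a first-order sentence $\chi$ over the child relation and concept names, and an ontology $\mathcal O^*$ over $\mathbf H_h$ with the following property. The pair $(\mathcal O,\xi)$ is satisfiable iff $\xi\wedge\chi$ holds in some $\Lambda$-labelled tree each of whose labelled windows can be expanded to a model of $\mathcal O^*$.*

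By Lemma 4, the latter condition is the satisfiability of a computable MSO sentence over trees. Theorem 3 follows from Rabin's theorem.

## 5 Lower Bounds

Each level does cost an exponential. We use nested counters in the style of Stockmeyer (1974) and of Göller, Jung, and Lohrey (2015).

**Theorem 4.** *For each $k\ge1$, satisfiability in $\mathrm{FO}^2_{\mathsf{abs}}$ over a chain of $k$ levels is $k$-NExpTime-hard, even without equality. With no bound on the depth, satisfiability is Tower-complete.*

*Proof.* We reduce from tiling the square of side $\exp_k(n)$. Number the levels from $1$ (finest) to $k$. Each object on level $j$ carries two numbers below $\exp_j(n)$, indexed by $c\in\{1,2\}$. We define formulas $\mathsf{zero}^c$, $\mathsf{max}^c$, $\mathsf{eq}^c$ and $\mathsf{succ}^c$ that test and compare them. On level 1, the numbers are given by $2n$ concept names and the formulas are quantifier-free.

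For an object $d$ on a higher level, the first number of a part is a bit position. The concept name $B^c$ on that part gives the corresponding bit of the $c$-th number of $d$, and $C^c$ gives the carry for incrementing. For all $d$, we require
$$
\begin{aligned}
&\exists x{\in}d\;\mathsf{zero}^1(x),\qquad \forall x{\in}d\,\big(\neg\mathsf{max}^1(x)\to\exists y{\in}d\;\mathsf{succ}^1(x,y)\big),\\
&\forall x,y{\in}d\,\big(\mathsf{eq}^1(x,y)\to(B^c(x)\leftrightarrow B^c(y))\big),\\
&\forall x{\in}d\,\big(\mathsf{zero}^1(x)\to C^c(x)\big),\\
&\forall x,y{\in}d\,\big(\mathsf{succ}^1(x,y)\to(C^c(y)\leftrightarrow (C^c(x)\wedge B^c(x)))\big).
\end{aligned}
$$
By induction on the level, every position occurs among the parts of $d$ and has a unique bit. Its carry is set exactly when all lower bits are set. We can therefore put $\mathsf{zero}^c(d)=\forall x{\in}d\,\neg B^c(x)$, $\mathsf{max}^c(d)=\forall x{\in}d\,B^c(x)$, and
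$$
\begin{aligned}
\mathsf{eq}^c(d,e)&=\forall x{\in}d\;\forall y{\in}e\,\big(\mathsf{eq}^1(x,y)\to(B^c(y)\leftrightarrow B^c(x))\big),\\
\mathsf{succ}^c(d,e)&=\neg\mathsf{max}^c(d)\wedge\forall x{\in}d\;\forall y{\in}e\,\big(\mathsf{eq}^1(x,y)\to(B^c(y)\leftrightarrow (B^c(x)\oplus C^c(x)))\big).
\end{aligned}
$$
Every context is a union of two chains, and the formulas have size polynomial in $n$ and $k$.

On level $k$, we read the two numbers as coordinates and require the following:

- some object has coordinates $(0,0)$ and carries the corner tile;
- for each object and each non-maximal coordinate, some object has that coordinate incremented and the other unchanged;
- every object carries exactly one tile, and objects with equal coordinates carry the same tile;
- objects with adjacent coordinates carry matching tiles.

Every model yields a tiling. Conversely, a tiling yields a model with one top object for each cell and, recursively, one part for each bit position.

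The reduction is uniform in $k$, which gives Tower-hardness. The procedure of Theorem 1 makes at most linearly many exponential steps, which gives membership. ∎

## 6 Undecidability

### 6.1 Three Independent Variables

The classical boundary between two and three variables extends to every pattern of dependencies.

**Theorem 5.** *Let $Z$ be a finite closed set of variables over any hierarchy. Satisfiability of sentences that use only variables from $Z$, with arbitrary relation symbols, is decidable iff $Z$ has width at most two.*

*Proof.* One direction is Theorem 1. For the other, let $x_1,x_2,x_3\in Z$ be pairwise independent. Then $Y={\uparrow}\{x_1,x_2,x_3\}\setminus\{x_1,x_2,x_3\}$ is closed. Given an $\mathbf{S5}^3$ sentence $\psi$ as in Section 2, consider
$$
\exists Y\,(\exists x_1\exists x_2\exists x_3\top\wedge\psi).
$$
It is well formed because no other variable in $Y\cup\{x_1,x_2,x_3\}$ depends on any $x_i$.

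If $\psi$ is satisfiable, then it has a model with domain $\mathbb N$, as it is equality-free. Take a skeleton in which all ensembles are countably infinite, and fix an assignment of $Y$. Transport the relations along three bijections from $\mathbb N$ to the ranges of $x_1,x_2,x_3$. This gives a model of our sentence.

Conversely, a model of our sentence provides three non-empty ranges. Pulling its relations back along three surjections from $\mathbb N$ gives a model of $\psi$. ∎

### 6.2 Queries, Overlap, Counting, and Reach

**Theorem 6.** *Satisfiability is undecidable in each of the following extensions:*

1. *one level, where the ontology may forbid matches of connected CQs;*
2. *two levels, where a part may belong to several wholes;*
3. *two levels, where one role name must denote an injective partial function;*
4. *recursive ontologies with additional $\mathrm{FO}^2_{\mathsf{abs}}$ axioms $\forall d\,\forall e\,\varphi$, where $d$ and $e$ range over all nodes and $\varphi$ quantifies over their children.*

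*Proof.* In Cases 1, 2 and 4 we reduce from tiling $\mathbb N^2$.

*Case 1.* This is essentially known (Rosati 2007). Require a non-empty domain and $\forall x\exists y\,s(x,y)$. Use a role name for each tile, and require that every pair satisfies exactly one of them. Forbid $s(x,x')\wedge p(x,y)\wedge p'(x',y)$ for tiles $p,p'$ that do not match horizontally. Forbid $s(y,y')\wedge p(x,y)\wedge p'(x,y')$ for those that do not match vertically. An infinite $s$-path in a model yields a tiling, and a tiling yields a model on $\mathbb N$.

*Case 2.* Now $\exists x{\in}d$ ranges over all objects that belong to $d$. Require that some part exists, and that
$$
\forall d\;\forall x{\in}d\;\exists e\;\exists y{\in}e\,(x=y\wedge\mathsf{fst}(e,y)),\qquad\forall e\;\exists y{\in}e\;\mathsf{snd}(e,y).
$$
This yields parts $a_0,a_1,\dots$ and wholes $d_i$ with first member $a_i$ and second member $a_{i+1}$. For all $d,e$ and all $x\in d$, $y\in e$, require that $(x,y)$ has exactly one tile, and that
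$$
\mathsf{fst}(d,x)\wedge p(x,y)\to h_p(d,y),\qquad\mathsf{snd}(d,x)\wedge h_p(d,y)\to\neg p'(x,y)
$$
whenever $p,p'$ do not match horizontally. Treat the vertical direction symmetrically, with role names $v_p(x,e)$. The pairs $(a_i,a_j)$ then form a tiling. Conversely, a tiling gives a model with parts $\mathbb N$ and wholes $\{i,i+1\}$.

*Case 3.* We simulate a two-counter machine. Every whole has exactly one state, and its $i$-th counter is the number of its parts in $A_i$, where $A_1$ and $A_2$ are disjoint. Each ensemble has at most one part in $\mathsf{Old}$ and at most one in $\mathsf{New}$. Some whole has the initial state and no parts. No whole has the halting state, and each has a $\mathsf{next}$-successor.

Let $r$ be the injective partial function. Whenever $\mathsf{next}(d,e)$ holds, we require for $i=1,2$ that
$$
\begin{aligned}
&\forall x{\in}d\,\big(A_i(x)\wedge\neg\mathsf{Old}(x)\to\exists y{\in}e\,(r(x,y)\wedge A_i(y)\wedge\neg\mathsf{New}(y))\big),\\
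&\forall y{\in}e\,\big(A_i(y)\wedge\neg\mathsf{New}(y)\to\exists x{\in}d\,(r(x,y)\wedge A_i(x)\wedge\neg\mathsf{Old}(x))\big).
\end{aligned}
$$
So $d$ has as many $A_i$-parts outside $\mathsf{Old}$ as $e$ has outside $\mathsf{New}$. The state of $d$ and the tests $\exists x{\in}d\,A_i(x)$ determine a transition. We require that $e$ has the resulting state. We also require that $d$ has an $A_i$-part in $\mathsf{Old}$ iff counter $i$ is decremented, and that $e$ has one in $\mathsf{New}$ iff it is incremented. Following $\mathsf{next}$ from the initial whole gives an infinite run. Conversely, an infinite run gives a model in which $r$ links only consecutive configurations.

*Case 4.* Use $\xi$ to mark the root. Require that every node has a child, and that every child of the root has an $r$-successor among the children of the root. Add
$$
\forall d\,\forall e\,\big(r(d,e)\to\forall x{\in}d\;\forall y{\in}e\;r(x,y)\big).
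$$
Give each node other than the root one tile, matching horizontally along $r$ and vertically along the child relation. An infinite $r$-path among the children of the root, with one descending path below each of its nodes, yields a tiling. Conversely, the columns of a tiling form a model when placed below a root. ∎

## 7 Conclusion

Decidable reasoning about abstraction and refinement does not require ensembles of bounded size. If ensembles do not overlap and no three independent objects are considered at once, then reasoning over a finite hierarchy reduces to two-variable reasoning about single ensembles.

Our lower bound compares all parts of one whole with all parts of another. It would be useful to know which DL fragments avoid the resulting growth in complexity, for instance those with only "all–some" role refinements. We also leave open whether CQ entailment is decidable for Horn ontologies, and whether Theorems 2 and 3 can be combined.

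## A Proofs for Section 4.1

Both lemmas rest on a selection argument, which adapts the choice of witnesses in small model constructions for $\mathrm{FO}^2$. Think of $P$ as old objects, $P'$ as new objects, and $J$ as the places where they are observed. The set $W_p$ lists the places where $p$ finds its witnesses.

**Lemma 6.** *Let $P\ne\emptyset$, $P'$ and $J$ be sets, and let $s\ge1$. For each $j\in J$, let $\sim_j$ be an equivalence relation on $P$ with at most $t$ classes. For each $p\in P$, let $W_p\subseteq J$ have at most $m$ elements. If $|P'|\ge\min(|P|,(m+1)ts)$, then there are maps $\pi\colon P'\to P$ and $\pi_j\colon P'\to P$, for $j\in J$, such that*

- *(a) $\pi_j(u)=\pi(u)$ whenever $j\in W_{\pi(u)}$;*
- *(b) $|\pi_j^{-1}(C)|\ge\min(|C|,s)$ for every $j$ and every $\sim_j$-class $C$.*

*Proof.* If $|P'|\ge|P|$, let all maps be the same surjection. Otherwise $|P'|\ge(m+1)ts$. Fix $p_0\in P$. Choose $P_0\subseteq P$ of size at most $mts$ that contains at least $\min(|C|,s)$ elements of each $\sim_j$-class $C$, for each $j\in W_{p_0}$. Let $\pi$ map some $P_0'\subseteq P'$ bijectively to $P_0$, and map the remaining elements to $p_0$. At least $ts$ elements remain.

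For $j\in W_{p_0}$, put $\pi_j=\pi$. For every other $j$, let $\pi_j$ agree with $\pi$ on $P_0'$. Define it on the remaining elements so that each $\sim_j$-class receives at least $s$ of them. Both conditions follow. ∎

### A.1 Proof of Lemma 1

Let $E$ be the ensemble and $B$ its boundary. Let $P\subseteq E$ be the set of objects of type $\tau$, let $J=E\setminus P$, and let $P'$ consist of $\kappa$ fresh objects. Put $p\sim_jp'$ if $p$ and $p'$ have the same type over $B\cup\{j\}$. For each local existential instance with range $B\cup\{p\}$ and true premise, choose a witness. Let $W_p$ be the set of chosen witnesses that lie in $J$. Apply Lemma 6 with $s=1$.

The new ensemble is $J\cup P'$. We keep all facts on $B\cup J$. Each $u\in P'$ receives the type $\tau$ over $B$, and the type of $\pi_j(u)$ over $B\cup\{j\}$.

It remains to connect the objects of $P'$. The *description* of a pair $(p,p')$ of distinct objects from $P$ is the set of true $\mathcal O$-facts on $B\cup\{p,p'\}$, written with two placeholders. Let $D_1,\dots,D_q$ be the descriptions that occur, so that $1\le q\le t$. Identify $P'$ with $\mathbb Z/\kappa\mathbb Z$, or with $\mathbb Z$ if $\kappa$ is infinite. Give the pair $(u,u+i)$ the description $D_i$, for $1\le i\le q$. Since $\kappa>2t$, no unordered pair is treated twice. Give each remaining pair the description $D_1$, in either order. These prescriptions are compatible, because they all give $u\in P'$ the type $\tau$ and $j\in J$ its old type over $B$.

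A local universal instance involves at most two members of the ensemble. Its facts are copied from the old patch, so it holds. By (W3), the range of a local existential instance contains at most one member. Suppose that its premise is true.

- If the range contains no member, then the type of an old witness is still realised.
- If it contains $j\in J$, then an old witness in $J$ is still a witness, and an old witness in $P$ has a substitute by (b).
- If it contains $u\in P'$, consider the witness chosen for $\pi(u)$. If that is $\pi(u)$ itself, use $u$. If it lies in $J$, it also works for $u$ by (a). Otherwise some $u+i$ works.

Hence the result is a patch. ∎

### A.2 Proof of Lemma 2

We first replace a single ensemble $E$, with boundary $B$, by the ensemble $E'$ of a similar patch. We may assume that $E'$ consists of fresh objects. If $E$ is empty, then so is $E'$, so assume $E\neq\emptyset$.

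**The tree of environments.** An *environment* is a closed set $Y$ with $B\subseteq Y\subseteq\Delta\setminus E$ such that $Y\cup\{p\}$ has width at most two for $p\in E$. The choice of $p$ does not matter.

Every element of $Y\setminus B$ is independent of $p$. Hence no two of these elements are independent, and they form a chain. Its length, the *rank* of $Y$, is less than $2k$. If $Y\ne B$, delete the element of the chain that depends on all the others. The result is an environment, which we call the *parent* of $Y$. Environments thus form a tree with root $B$. Since a closed set meets the chain in an upper segment, we have:

- $(*)$ Every closed set $Z$ with $B\subseteq Z\subseteq Y$ lies on the path from $B$ to $Y$.

Let $p\in E$ and let $Y$ be an environment. For each existential instance with range $Y\cup\{p\}$, true premise and target other than $E$, choose a witness $b$. If $b\notin Y$, then $Y\cup\{b\}$ is an environment by (W1), and it is a child of $Y$ by $(*)$. Let $W_{p,Y}$ be the set of these children. It has at most $m$ elements.

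**Assigning types.** For each environment $Y$ and each $u\in E'$, we define a type $\tau_Y(u)$ over $Y$ so that the following hold.

1. Each $\tau_Y(u)$ is realised in $E$. If $Y$ has rank $i$ and a type over $Y$ is realised $c$ times in $E$, then it is assigned to at least $\min(c,N_{2k-i})$ objects of $E'$.
2. If $Y'$ is a child of $Y$, then $\tau_{Y'}(u)$ restricts to $\tau_Y(u)$.
3. For all $Y$ and $u$, there is a $p\in E$ with $\tau_Y(u)=\mathsf{tp}(p/Y)$ and with $\tau_{Y'}(u)=\mathsf{tp}(p/Y')$ for all $Y'\in W_{p,Y}$.

Let $\tau_B(u)$ be the type of $u$ in the new patch. Condition 1 holds for $B$ by similarity.

Suppose that $\tau_Y$ is defined, where $Y$ has rank $i$. For each type $\tau$ over $Y$ that is realised in $E$, apply Lemma 6 to the following data:

- $P$ is the set of realisations of $\tau$ in $E$, and $P'=\tau_Y^{-1}(\tau)$;
- $J$ is the set of children of $Y$, and $\sim_{Y'}$ is equality of types over $Y'$;
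- $W_p=W_{p,Y}$ and $s=N_{2k-i-1}$.

The size requirement is Condition 1 for $Y$. Put $\tau_{Y'}(u)=\mathsf{tp}(\pi_{Y'}(u)/Y')$ for $u\in P'$. Condition 2 holds because $\pi_{Y'}(u)\in P$. Condition 1 for $Y'$ follows from (b). Condition 3 for $Y$ follows from (a), with $p=\pi(u)$.

**The new model.** Let $\mathcal I'$ agree with $\mathcal I$ on $\Delta\setminus E$ and with the new patch on $B\cup E'$. Consider an $\mathcal O$-fact whose arguments have closure $Y\cup\{u\}$, for an environment $Y$ and some $u\in E'$. Make it true iff $\tau_Y(u)$ says so. All facts not yet decided are false. By $(*)$ and Conditions 1 and 2, every $u\in E'$ has type $\tau_Y(u)$ over every environment $Y$ in $\mathcal I'$.

Instances that are local to $E'$ hold because they hold in the patch. Consider any other instance, with range $Z$.

*$Z$ contains two objects $u,v\in E'$.* Any element of $Z$ outside $B\cup\{u,v\}$ would be independent of both, so there is none. The clause is universal by (W3). The instance is therefore local, and this case does not arise.

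*$Z$ contains exactly one object $u\in E'$.* Then $Y=Z\setminus\{u\}$ is an environment. Take $p$ from Condition 3. The instance with $p$ in place of $u$ holds in $\mathcal I$, and the two instances agree on all quantifier-free parts over $X$. This settles the universal case.

Now let the clause be existential, with true premise. Let $x$ be the variable mapped to $u$. If the target were $E'$, then $x$ and $z$ would both be finest, so $X\cup\{z\}={\uparrow}\{x,z\}$ and the instance would be local. So the target is another ensemble, and we have chosen a witness $b$ for $p$. Either $b\in Y$ or $Y\cup\{b\}\in W_{p,Y}$. In both cases $u$ and $p$ have the same type over $Y\cup\{b\}$, and so $b$ is a witness for $u$.

*$Z$ is disjoint from $E'$.* Nothing has changed unless the instance is existential with target $E'$. If its premise is true, then it has a witness $p\in E$ in $\mathcal I$. By (W1), $Z$ is an environment. By Condition 1, some $u\in E'$ has the type of $p$ over $Z$, and this $u$ is a witness.

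Thus $\mathcal I'\models\mathcal O$.

**All ensembles.** There are countably many finest ensembles, and we replace them one after another. Boundaries contain no finest objects, so each step leaves all other patches intact. The limit consists of the objects that are not finest and all new objects. Facts about these objects never change once the objects are present.

For any instance in the limit, there is a finite stage at which its range and its target have their final form. The instance holds at that stage, and hence in the limit. ∎

## B Proofs for Section 4.3

### B.1 Proof of Lemma 4

We use induction on $h$. For $h=0$ there is a single node, and we test each label. Let $h\ge1$. Bring $\mathcal O$ into normal form, and add tautologies so that the labels on level $L_h$ are $\mathcal O$-facts. Put $M=tN$. The *census* of a finest ensemble records, for each label, the number of members with that label, truncated at $M$.

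We claim that every labelled set with the same census as a patch carries a similar patch. Labels that occur fewer than $M$ times need no change. If a label occurs at least $M$ times, then one of the types with that label occurs at least $N$ times. Use Lemma 1 to shrink all such types to exactly $N$ realisations. At most $M$ objects with that label remain. Then enlarge one of these types until the label occurs as often as desired. This proves the claim.

For a labelled tree $T$, let $T^-$ be obtained by deleting level $L_h$ and adding to each label on level $L_{h-1}$ the census of the children. By the claim and Lemma 2, whether $T$ can be expanded depends only on $T^-$. In particular, we may assume that every label occurs exactly as often as the census says.

Extend $\mathcal O^\flat_{|\Lambda|M}$ by axioms that recover the old labels from the new ones. Add axioms which say that the encoded ensemble has exactly the members and labels listed in the census, in a fixed order. All of these have width one. By (1), $T$ can be expanded to a model of $\mathcal O$ iff $T^-$ can be expanded to a model of the resulting ontology. Apply the induction hypothesis, restrict the quantifiers to the levels above $L_h$, and replace each new label by its first-order definition in $T$. ∎

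### B.2 Proof of Lemma 5

**Normal form.** A window has only one object on level $L_0$. We may therefore rename variables so that $\mathcal O$ uses a single variable $x_0$ of that level, bound outermost. This does not increase the width. Normalising below that quantifier introduces only concept and role names. Each of them is applied to variables of fixed levels, so each tuple is tested for it in at most one window. The expansions of different windows thus do not conflict. We may hence assume that $\mathcal O$ consists of clauses with $x_0\in X$.

**Labels.** The label of a node $u$ is the atomic type of the sequence formed by $u$ and its ancestors at distance at most $h$, over the symbols of $\mathcal O$ and the concept names of $\xi$. The sentence $\chi$ says that:

- the label of the root describes a single node;
- every other label has the appropriate length and agrees with the label of the parent on their common nodes;
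- labels agree with the concept names of $\xi$.

A labelling that satisfies $\chi$ is precisely a consistent choice of all facts about comparable nodes at distance at most $h$.

**Pivots.** In each clause we can write $X={\uparrow}\{x,y\}$, where in the existential case $x$ is the parent of $z$. The *pivot* of an instance with assignment $\alpha$ is the lowest common ancestor $w$ of $\alpha(x)$ and $\alpha(y)$. Extend the range by any value for $z$. Any two of the resulting nodes are comparable or have lowest common ancestor $w$. The truth of the instance therefore depends only on the labels and on the facts about incomparable pairs with lowest common ancestor $w$.

**The ontology $\mathcal O^*$.** It is evaluated in the window at a node $w$. First, it says that the facts about comparable nodes are those recorded in the labels. Second, it says that all instances with pivot $w$ hold, in whichever window they arise.

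To express the second condition, take a clause and a number $j$ such that both $x$ and $y$ depend on a variable of level $L_j$. We describe the instances in the window at the $j$-th ancestor of $w$ by modifying the clause as follows.

- Add the premise that this ancestor exists, which is a test on the label of $w$.
- Delete the variables on levels $L_i$ with $i<j$. Identify those on level $L_j$ with the root variable, and move all others from $L_i$ to $L_{i-j}$.
- Replace each atom that contains a deleted variable by a test on the label of its remaining variable, or on the label of the root if none remains.
- If $x$ and $y$ depend on variables $x'$ and $y'$ of the old level $L_{j+1}$, add the premise $x'\ne y'$.

The result has width at most two and covers exactly those instances of that window whose pivot is $w$.

**Correctness.** A model of $(\mathcal O,\xi)$, with its induced labelling, satisfies $\xi\wedge\chi$, and all its windows satisfy $\mathcal O^*$.

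Conversely, take a labelled tree as in the lemma, and choose an expansion of each window. Read the facts about comparable nodes at distance at most $h$ from the labels. If two incomparable nodes lie in the window at their lowest common ancestor, read the facts about them from the expansion of that window. Make all other facts false. Every instance of a clause now has the same truth value as its counterpart in the expansion at its pivot, where it holds. So we have a model of $(\mathcal O,\xi)$. ∎
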